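# The convex dual principle for regulators with a singular control cost: existence, blow-up and duality gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex dual principle of Acharya and Ginster for the necessary conditions of optimal control is studied when the control cost matrix $C$ is singular. For the Linear-Quadratic Regulator with their quadratic auxiliary potential, a dual minimizer is shown to exist for all data if and only if controls in $\ker C$ have no effect on the running cost. This answers a question of theirs. Otherwise the system has an order $r\ge1$, and there are solvable problems for which the smallest dual fields of accuracy $\varepsilon$ have size of exact order $\varepsilon^{1-4r}$.

For the Quadratic-Quadratic Regulator with a nondegenerate nonlinearity, such as that of the Lorenz system, an extremal with a bounded discontinuous control is shown to have a positive duality gap for every continuously differentiable, strictly convex auxiliary potential. An example with constant, arbitrarily small data has such an extremal and no other. For a class of disturbance rejection problems of small amplitude $\sigma$, the scheme with the quadratic potential and zero base state converges to a control whose relative error is of exact order $\sigma^{1/(4r-2)}$.

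## 1 Introduction

Acharya and Ginster [1] associate a family of convex functionals with the necessary conditions of an optimal control problem. Each member is determined by an auxiliary potential, usually centered at a guess for the solution called the base state. They prove existence of minimizers for the Linear-Quadratic Regulator (LQR) and, with small data, for the Quadratic-Quadratic Regulator (QQR). The proof assumes that a shooting map is invertible and that the control cost matrix $C$ is invertible, or at least that $\ker C\subset\ker N$, where $N$ is the input matrix. Since the functional makes sense for every $C$, they ask whether an existence theorem for the LQR holds without this hypothesis [1, Sec. 6].

We determine exactly how far the hypothesis can be relaxed for the LQR, and what happens beyond that point. If an optimal control exists, minimizing sequences still recover one, but they can be forced to blow up, at a rate that we compute. A nondegenerate quadratic term in the dynamics prevents this blow-up, and the failure of attainment then becomes a duality gap. In the example of Sec. 6.1, no continuously differentiable, strictly convex potential closes the gap.

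The scheme is related to that of Brenier [3], whose treatment of Burgers' equation already shows that a dual solution need not determine the primal one everywhere. Later work obtains consistency by adapting the potential. Vorotnikov [11] uses time-dependent weights for strong solutions of conservative initial value problems, and [2, 12] use suitable base states. Our example has a unique solution, which continuous weights and base states nevertheless cannot recover. The idea that finiteness of the dual functional bounds the dual fields pointwise comes from this literature [3, 12]. For a linear algebraic system, the dual problem is solvable exactly when the primal one is [9]. This fails for the singular LQR.

Our linear arguments draw on singular control theory [7, 10]. Our existence condition is known in another role, as the condition for non-impulsive optimal controls from every initial state; see Ferrante and Ntogramatzidis [4]. The ill-posedness of higher-index differential-algebraic equations is also well known [6]. The closest quantitative result is due to Guerra and Sarychev [5]. For a singular problem of order $r$ with generic endpoint data, they show that $\eta$-suboptimal controls grow with exponent $r-\frac12$ in $1/\eta$. In terms of the dual suboptimality $\eta\asymp\varepsilon^2$, our exponent is theirs with the order doubled. It appears here for data at which the control problem itself has a bounded minimizer.

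The paper is arranged as follows. Sec. 2 recalls the dual functional, and Sec. 3 introduces the order of a singular regulator. Sec. 4 answers the existence question for the LQR. Sec. 5 gives matching bounds on the size of approximate minimizers. Sec. 6 establishes the duality gap for the QQR, and Sec. 7 finds its size for small disturbances.

Regarding notation, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,T)$, and $Iv(t)=\int_0^tv$. Positive constants $c$ may change from line to line. They depend on the fixed data, but not on the dual fields or the parameters $\varepsilon,\delta,\rho,\sigma$. We write $X\asymp Y$ if $X\le cY$ and $Y\le cX$. Functions that agree a.e. are identified.

## 2 The necessary conditions and the dual functional

Let $B,G\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{m\times m}$ be symmetric and positive semi-definite. Let $M\in\mathbb R^{n\times n}$, $N\in\mathbb R^{n\times m}$ and $A\in L^2((0,T);\mathbb R^n)$, and let $F:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ be symmetric and bilinear. The QQR consists in minimizing
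$$\tfrac12\int_0^T(x\cdot Bx+u\cdot Cu)\,dt+\tfrac12x(T)\cdot Gx(T)$$
subject to the first line of the necessary conditions
$$\begin{aligned}
\dot x&=A+Mx+Nu+\tfrac12F(x,x),& x(0)&=x^0,\\
\dot p&=Bx-M_x^Tp,& p(T)&=-Gx(T),\\
N^Tp&=Cu.
\end{aligned}\tag{1}$$
Here $M_x\xi=M\xi+F(x,\xi)$. An *extremal* is a solution $U=(x,u,p)\in H^1\times L^2\times H^1$ of (1). The LQR is the case $F=0$. It is convex, so its extremal controls are exactly its optimal controls.

For a chosen $\lambda^0\in\mathbb R^n$, the dual fields range over
$$\mathcal A=\{D=(\gamma,\mu,\lambda)\in H^1\times L^2\times H^1:\ \lambda(0)=\lambda^0,\ \gamma(T)=G\lambda(T)\},$$
with the product norm $\|D\|_{\mathcal A}$. With the signs of [1, Sec. 4], set
$$LD=(\mathcal X,\mathcal U,\mathcal P)=(\dot\gamma+M^T\gamma+B\lambda,\ \ N^T\gamma+C\mu,\ \ \dot\lambda-M\lambda-N\mu).$$
For an auxiliary potential $\mathcal H(t,U)$, the Lagrangian and the convex dual functional are
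$$\begin{aligned}
\mathcal L(U)&=-A\cdot\gamma-U\cdot LD-\tfrac12\gamma\cdot F(x,x)+p\cdot F(x,\lambda)-\mathcal H(t,U),\\
\tilde S_{\mathcal H}[D]&=\int_0^T\sup_{U\in\mathbb R^{n+m+n}}\mathcal L(U)\,dt-\gamma(0)\cdot x^0.
\end{aligned}$$
A measurable function attaining the supremum a.e. is a *dual-to-primal* (DtP) image of $D$.

The quadratic potential of [1] is $Q=\frac12(U-\bar U)\cdot a(U-\bar U)$. Here $a=\operatorname{diag}(a_x,a_u,a_p)$ consists of positive scalar weights, and $\bar U=(\bar x,\bar u,\bar p)\in L^2$ is the base state. We put $\|U\|_a^2=\langle U,aU\rangle$.

For any $U\in H^1\times L^2\times H^1$, integration by parts gives
$$\begin{aligned}
\langle U,LD\rangle={}&[\gamma\cdot x+\lambda\cdot p]_0^T-\langle\gamma,\dot x-Mx-Nu\rangle\\
&-\langle\lambda,\dot p-Bx+M^Tp\rangle+\langle\mu,Cu-N^Tp\rangle.
\end{aligned}\tag{2}$$
If $U$ is an extremal, define the excess $\mathcal E(t)=\sup\mathcal L-\mathcal L(U(t))\ge0$. By (2),
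$$\tilde S_{\mathcal H}[D]=\int_0^T\mathcal E\,dt+\lambda^0\cdot p(0)-\int_0^T\mathcal H(t,U)\,dt.\tag{3}$$
The *duality gap* at $U$ is $\operatorname{gap}(U)=\inf_{D\in\mathcal A}\int_0^T\mathcal E\,dt$.

For $F=0$ and $\mathcal H=Q$, the DtP image $U^Q=(x^Q,u^Q,p^Q)$ and the excess are given by
$$U^Q[D]=\bar U-a^{-1}LD,\qquad\int_0^T\mathcal E\,dt=\tfrac12\|U^Q[D]-U\|_a^2.\tag{4}$$

## 3 The order of a singular regulator

For $v\in L^2$, let $x_v$ and $p_v$ solve
$$\dot x_v=Mx_v+Nv,\quad x_v(0)=0,\qquad\dot p_v=Bx_v-M^Tp_v,\quad p_v(T)=-Gx_v(T).$$
Gronwall's inequality gives
$$\|x_v\|_\infty+\|p_v\|_\infty\le c\|Iv\|_\infty.\tag{5}$$
Put $Wv=(B^{1/2}x_v,C^{1/2}v)$ and $Zv=G^{1/2}x_v(T)$. The Hessian of the LQR cost is
$$\Lambda v:=Cv-N^Tp_v=(W^*W+Z^*Z)v.$$

A rational matrix $V(s)$ is *proper* if it is bounded at infinity. It then acts on $L^2(0,T)$ as $V(\infty)$ plus a causal convolution with a smooth kernel. Products act as compositions, and $1/s$ acts as $I$. Both $V-V(\infty)$ and its adjoint map $L^2$ boundedly into $H^1$. In this sense
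$$W(s)=\begin{pmatrix}B^{1/2}(s-M)^{-1}N\\ C^{1/2}\end{pmatrix}.$$

We use the Smith–McMillan form at infinity [10]. If $W(s)$ has rank $\ell$, there are a proper $m\times m$ matrix $V=(V_1\ V_2)$ with proper inverse and a proper matrix $P$ with proper left inverse such that
$$WV_1=P\Delta,\qquad WV_2=0,\qquad\Delta=\operatorname{diag}(s^{-r_1},\dots,s^{-r_\ell}),\tag{6}$$
with integers $0\le r_1\le\dots\le r_\ell$. In particular, $\ker W=V_2L^2$.

The *order* is $r=r_\ell$, with $r=0$ if $W=0$. Each $\ell\times\ell$ minor of $W$ is a polynomial divided by $\det(s-M)$, and is $O(s^{-r})$ by (6). Hence $r\le n$.

The order vanishes exactly when $W(s)$ and $W(\infty)$ have the same rank. Over the rational functions, the kernel of $W(s)$ is contained in that of $C$. Therefore
$$r=0\iff BM^jNv=0\quad\text{for all }v\in\ker C\text{ and }0\le j<n.\tag{7}$$

We first find a direction in which $\Lambda$ is as degenerate as possible.

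**Proposition 3.1.** *Let $r\ge1$. There are a unit vector $e\in\ker C$, an integer $d\ge2r$ and vector polynomials $\mathsf x,\mathsf u,\mathsf p$ with the following properties.*

*(a) The leading term of $\mathsf u$ is $s^de$, and*
$$(s-M)\mathsf x=N\mathsf u,\qquad(s+M^T)\mathsf p=B\mathsf x.$$
*The polynomial $\mathsf z=C\mathsf u-N^T\mathsf p$ has degree at most $d-2r$.*

*(b) If $k\in\ker W$, then $e\cdot k\in H^1$, $(e\cdot k)(0)=0$ and $\|e\cdot k\|_{H^1}\le c\|k\|$.*

*Proof.* The matrix $E(s)=P(-s)^TP(s)$ is proper, and $E(\infty)$ is positive definite. Let $\mathbf e_\ell$ be the last coordinate vector of $\mathbb R^\ell$. Then $y=s^{-r}\Delta^{-1}E^{-1}\mathbf e_\ell$ is proper, and the last entry of $y(\infty)$ is $\mathbf e_\ell\cdot E(\infty)^{-1}\mathbf e_\ell>0$.

Thus $V_1(\infty)y(\infty)\notin\operatorname{im}V_2(\infty)$. We can therefore choose a constant vector $y_0$ and $\kappa>0$ so that, for $q=\kappa(V_1y-V_2y_0)$, the vector $e=q(\infty)$ has length one and is orthogonal to $\operatorname{im}V_2(\infty)$. By (6), $Wq=O(s^{-r})$, so $Ce=0$. Moreover,
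$$V(-s)^TW(-s)^TW(s)q=\kappa\begin{pmatrix}\Delta(-s)E\Delta y\\0\end{pmatrix}=\kappa\begin{pmatrix}(-1)^rs^{-2r}\mathbf e_\ell\\0\end{pmatrix}.$$
Consequently
$$\big(C-N^T(s+M^T)^{-1}B(s-M)^{-1}N\big)q=W(-s)^TW(s)q=O(s^{-2r}).$$
Multiply $(s-M)^{-1}Nq$, $q$ and $(s+M^T)^{-1}B(s-M)^{-1}Nq$ by a monic common denominator of degree $d\ge2r$. This gives $\mathsf x,\mathsf u,\mathsf p$ and proves (a).

If $k\in\ker W$, then $k=V_2v_2$ with $\|v_2\|\le c\|k\|$. Since $e^TV_2(\infty)=0$, the row $se^TV_2$ is proper, and $e\cdot k=I(se^TV_2)v_2$. This proves (b). ∎

We fix this $e$ from now on. If $\ker C$ is a line, $e$ spans it. The next estimate limits how degenerate $\Lambda$ can be.

**Proposition 3.2.** *Let $r\ge1$ and $\omega(v)=\|v\|^{1-\frac1{2r}}\langle\Lambda v,v\rangle^{\frac1{4r}}$. For every $v\in L^2$ there is $v^\flat\in v+\ker\Lambda$ with*
$$\|v^\flat\|\le c\|v\|,\qquad\|Iv^\flat\|_\infty\le c\,\omega(v).$$

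*Proof.* Since $\Lambda$ is bounded, $\langle\Lambda v,v\rangle^{1/2}\le c\,\omega(v)\le c\|v\|$. Write $v=V_1v_1+V_2v_2$ and put $v'=V_1v_1$. Then $\|v'\|\le c\|v\|$, and by (6),
$$\|I^rv'\|=\|V_1I^rv_1\|\le c\|\Delta v_1\|\le c\|Wv\|.$$
Apply the Gagliardo–Nirenberg inequality [8],
$$\|y^{(r-1)}\|_\infty\le c\|y\|_{H^r}^{1-\frac1{2r}}\|y\|^{\frac1{2r}},$$
to $y=I^rv'$. It yields $\|Iv'\|_\infty\le c\,\omega(v)$. By (5), $|Z(v-v')|\le|Zv|+|Zv'|\le c\,\omega(v)$.

Now $v-v'\in\ker W$, and $Z|_{\ker W}$ has a bounded right inverse on its finite-dimensional range. So there is $v''\in\ker W$ with $Zv''=Z(v-v')$ and $\|v''\|\le c\,\omega(v)$. Take $v^\flat=v'+v''$. ∎

## 4 Existence of dual minimizers for the forced Linear-Quadratic Regulator (LQR)

In this section $F=0$ and $\mathcal H=Q$. If $k\in\ker\Lambda$, then $Bx_k=0$ and $Gx_k(T)=0$, so $p_k=0$. The extremals, if there are any, therefore form a closed affine subspace of $L^2$ with direction
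$$\{(x_k,k,0):k\in\ker\Lambda\}.$$
Let $U_*=(x_*,u_*,p_*)$ be the extremal nearest to $\bar U$ in $\|\cdot\|_a$. It does not depend on $\lambda^0$.

**Proposition 4.1.** *The functional $\tilde S_Q$ is bounded below on $\mathcal A$ if and only if an extremal exists. In that case*
$$\tilde S_Q[D]-\inf_{\mathcal A}\tilde S_Q=\tfrac12\|U^Q[D]-U_*\|_a^2.\tag{8}$$

*Proof.* With $l(D)=\langle A,\gamma\rangle+\gamma(0)\cdot x^0$, we have
$$\tilde S_Q[D]=\tfrac12\|a^{-1}LD\|_a^2-\langle\bar U,LD\rangle-l(D).$$
Suppose this is bounded below. Restricting it to lines through a fixed point of $\mathcal A$ gives $|l(D)|\le c\|LD\|$ for $D\in\mathcal A-\mathcal A$. By the Riesz theorem, some $U\in L^2$ satisfies $\langle U,LD\rangle=-l(D)$ for all these $D$. Compactly supported $D$ give the equations in (1), and (2) then gives the boundary conditions.

Conversely, suppose an extremal exists, and put $f=(f_x,f_u,f_p)=a(\bar U-U_*)$. Solving first for $\lambda$ and then for $\gamma$, we find $D_\circ=(\gamma_\circ,0,\lambda_\circ)\in\mathcal A$ with $\mathcal X=f_x$ and $\mathcal P=f_p$. For $\mu\in L^2$ set
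$$D_\mu=D_\circ+(-p_\mu,\mu,x_\mu)\in\mathcal A,\qquad g=f_u-N^T\gamma_\circ.$$
Since $L(-p_\mu,\mu,x_\mu)=(0,\Lambda\mu,0)$,
$$U^Q[D_\mu]-U_*=a_u^{-1}(0,\ g-\Lambda\mu,\ 0).\tag{9}$$
For $k\in\ker\Lambda$, the function $(x_k,k,0)$ is orthogonal to $f$ by the choice of $U_*$, and to $LD_\circ$ by (2). As $f-LD_\circ=(0,g,0)$, we get $g\in(\ker\Lambda)^\perp=\overline{\operatorname{im}\Lambda}$. Thus (9) can be made arbitrarily small, and (8) follows from (3) and (4). ∎

**Proposition 4.2.** *(a) If $BM^jN\ker C=\{0\}$ for $0\le j<n$, then $\tilde S_Q$ has a minimizer in $\mathcal A$ for all $x^0$, $A$, $\bar U$ and $\lambda^0$. Its DtP image is $U_*$.*

*(b) Otherwise, for every $x^0$, $A$ and $\bar U$, the values of $\lambda^0$ for which a minimizer exists lie in an affine hyperplane of $\mathbb R^n$.*

*Proof.* (a) By (7), $r=0$, so $W$ has closed range by (6). So does $(W,Z)$, being a finite-rank perturbation of $(W,0)$. The cost has the form $\frac12\|(W,Z)u+y\|^2$ with $y$ fixed, so an optimal control exists. Also $\Lambda=(W,Z)^*(W,Z)$ has closed range. Hence $g=\Lambda\mu$ for some $\mu$, and $D_\mu$ is a minimizer.

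(b) We may assume that an extremal exists. By (8), the minimizers are the solutions of $LD=f$ in $\mathcal A$. The set of $\lambda^0$ in question is therefore empty or affine. Suppose it is all of $\mathbb R^n$. Subtracting two minimizers gives $D$ with
$$LD=0,\qquad\lambda(0)=Ne,\qquad\gamma(T)=G\lambda(T).$$
Then $Ne\cdot\gamma=-e\cdot C\mu=0$ a.e., and hence on all of $[0,T]$. Integrating $\frac d{dt}(\gamma\cdot\lambda)=-\lambda\cdot B\lambda-\mu\cdot C\mu$ gives
$$0=\gamma(0)\cdot Ne=\lambda(T)\cdot G\lambda(T)+\int_0^T(\lambda\cdot B\lambda+\mu\cdot C\mu)\,dt.$$
So $B\lambda=0$ and $C\mu=0$. The control $k=e+I\mu$ has $x_k=I\lambda$, and therefore $Wk=0$. But $e\cdot k(0)=1$, contrary to Proposition 3.1(b). ∎

**Remark 4.1.** The condition in (a) is strictly weaker than $\ker C\subset\ker N$, as $B=C=0$, $N=G=1$ shows. When it fails, $\lambda^0$ can no longer be chosen freely. The next section gives solvable problems for which no $\lambda^0$ works.

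## 5 The size of approximate minimizers

Let $r\ge1$. We say that $w\in L^2((0,T);\mathbb R^m)$ has a *singular jump* if one of the following holds:

- $e\cdot w$ has different finite one-sided limits at some $t_0\in(0,T)$;
- $GNe=0$, and $e\cdot w$ has a finite nonzero limit at $t_0=T$.

A smooth function can thus have a singular jump. The following lower bound will serve for both the LQR and the QQR.

**Proposition 5.1.** *Let $w$ have a singular jump, and let $K>0$. There are $c_0,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $D\in H^1\times L^2\times H^1$ satisfies*
$$\gamma(T)=G\lambda(T),\qquad\|LD\|\le K,\qquad\|\mathcal U-w\|\le\varepsilon,$$
*then*
$$\|\mu\|\ge c_0\varepsilon^{1-4r},\qquad\|(\gamma,\lambda)\|_\infty\ge c_0\varepsilon^{2-4r}.\tag{10}$$

*Proof.* Take $\Psi\in C_c^\infty(-1,1)$ equal to $\tau^{d-1}/(d-1)!$ near $\tau=0$. For small $\delta>0$ put
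$$\psi(t)=\delta^{d-1}\Psi\Big(\frac{t-t_0}\delta\Big),\qquad\phi=\big(\mathsf x(\partial_t)\psi,\ \mathsf u(\partial_t)\psi,\ \mathsf p(\partial_t)\psi\big).$$
Then $\|\psi^{(j)}\|\le c\delta^{d-j-1/2}$ and $\|\psi^{(j)}\|_{L^1}\le c\delta^{d-j}$ for $j\le d$. Proposition 3.1(a) gives $\mathsf x=s^{d-1}Ne+O(s^{d-2})$ and $\deg\mathsf p\le d-2$. Hence
$$\|\phi-(0,e\psi^{(d)},0)\|\le c\delta^{1/2}.$$

Insert $\phi$ in (2). There is no boundary term if $t_0<T$. If $t_0=T$, the boundary term is $\gamma(T)\cdot Ne=\lambda(T)\cdot GNe=0$. In both cases
$$\langle\phi,LD\rangle=\langle\mu,\mathsf z(\partial_t)\psi\rangle.$$

The integrals of $\Psi^{(d)}$ over $(-1,0)$ and $(0,1)$ are $1$ and $-1$. Since $w$ has a singular jump, $|\langle w,e\psi^{(d)}\rangle|$ tends to a positive number $3b$ as $\delta\to0$. For small $\delta$ we obtain
$$2b\le c\varepsilon\delta^{-1/2}+cK\delta^{1/2}+|\langle\mu,\mathsf z(\partial_t)\psi\rangle|.$$
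Choose $\delta=\beta\varepsilon^2$ with $\beta$ large and fixed, and then $\varepsilon_0$ small. This leaves
$$b\le|\langle\mu,\mathsf z(\partial_t)\psi\rangle|\le c\delta^{2r-1/2}\|\mu\|,$$
which is the first bound.

For the second, note that the coefficients of $\mathsf z$ lie in $\operatorname{im}C+\operatorname{im}N^T$. So $\mathsf z=C\mathsf z_1+N^T\mathsf z_2$ with $\deg\mathsf z_i\le d-2r$, and
$$\langle\mu,\mathsf z(\partial_t)\psi\rangle=\langle\mathcal U-N^T\gamma,\mathsf z_1(\partial_t)\psi\rangle+\langle\dot\lambda-M\lambda-\mathcal P,\mathsf z_2(\partial_t)\psi\rangle.$$
Integrate the term containing $\dot\lambda$ by parts. No boundary term appears, because $d-2r\le d-2$. We find
$$b\le cK\delta^{2r-1/2}+c\delta^{2r-1}\|(\gamma,\lambda)\|_\infty.$$
The second bound follows after decreasing $\varepsilon_0$. ∎

Both exponents are attained.

**Proposition 5.2.** *Let $F=0$, $\mathcal H=Q$ and $r\ge1$.*

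*(a) Suppose that $\bar u$ and some optimal control have bounded variation. For each $\varepsilon\in(0,1]$ there is $D\in\mathcal A$ with $x^Q[D]=x_*$, $p^Q[D]=p_*$ and*
$$\|u^Q[D]-u_*\|\le c\varepsilon,\qquad\|D\|_{\mathcal A}\le c\varepsilon^{1-4r},\qquad\|(\gamma,\lambda)\|_\infty\le c\varepsilon^{2-4r}.$$

*(b) Suppose that an extremal exists and $u_*-\bar u$ has a singular jump. For small $\varepsilon$, every $D\in\mathcal A$ with $\|U^Q[D]-U_*\|\le\varepsilon$ satisfies (10), for some $c_0>0$. In particular, $\tilde S_Q$ has no minimizer for any $\lambda^0$.*

*(c) Let $x^0=0$ and $A=-\theta Ne$ with a scalar function $\theta$, so that $\theta e$ is an optimal control. Then (b) applies if $\theta=\mathbf 1_{(T/2,T)}$ and $\bar u$ is continuous. It also applies if $GNe=0$, $\bar U=0$ and $\theta=(t/T)^j$ with $j$ large.*

*Proof.* (a) We first show that $g$ in (9) has bounded variation. Write $u_*=u+V_2v_2$, where $u\in BV$ is optimal. Since $g\perp\ker W\cap\ker Z$, the function $V_2^*g$ is orthogonal to $\ker ZV_2$. It thus lies in $\operatorname{im}(V_2^*Z^*)\subset H^1$. Discarding terms in $H^1$, we obtain
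$$V_2(\infty)^T\big(\bar u-u-V_2(\infty)v_2\big)\in H^1.$$
As $V_2(\infty)$ is injective, $v_2\in BV$, and so $g\in BV$.

Integration by parts and Proposition 3.2 now give, for all $v\in L^2$,
$$|\langle g,v\rangle|=|\langle g,v^\flat\rangle|\le c\|Iv^\flat\|_\infty\le c\,\omega(v).$$
Take the regularized solution $v=(\Lambda+\varepsilon^{4r})^{-1}g$, and put $R^2=\langle\Lambda v,v\rangle+\varepsilon^{4r}\|v\|^2$. Then
$$\|v\|\le\varepsilon^{-2r}R,\qquad\omega(v)\le\varepsilon^{1-2r}R,\qquad R^2=\langle g,v\rangle\le c\,\omega(v).$$
Hence $R\le c\varepsilon^{1-2r}$, and so
$$\|v\|\le c\varepsilon^{1-4r},\qquad\omega(v)\le c\varepsilon^{2-4r},\qquad\|g-\Lambda v\|=\varepsilon^{4r}\|v\|\le c\varepsilon.$$
By (5) and (9), the field $D_\mu$ with $\mu=v^\flat$ has the required properties.

(b) By (4), $\|LD-f\|\le c\varepsilon$. Apply Proposition 5.1 with $w=f_u$. A minimizer would satisfy (10) for every small $\varepsilon$, which is impossible.

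(c) We have $u_*=\theta e+k$ with $k\in\ker\Lambda$, and $e\cdot k$ is continuous by Proposition 3.1(b). This settles the first case. In the second, $\|U_*\|_a\le\|(0,\theta e,0)\|_a$ gives $\|k\|\le2\|\theta\|$. Thus $|(e\cdot k)(T)|\le c\|\theta\|$ with $c$ independent of $j$. This tends to zero as $j\to\infty$, while $\theta(T)=1$. ∎

**Remark 5.1.** Part (b) constrains every Rayleigh–Ritz discretization of the kind proposed in [1, Sec. 6]. Let $\lambda^0=0$, and use a basis orthonormal for $\|\cdot\|_{\mathcal A}$. Let $D_h$ be the discrete minimizer of least norm, and $\kappa_h$ the least positive eigenvalue of the stiffness matrix. Then $\kappa_h\|D_h\|_{\mathcal A}^2\le\|a^{-1}LD_h\|_a^2\le c$. Accuracy $\varepsilon$ therefore forces $\kappa_h\le c\varepsilon^{8r-2}$.

**Remark 5.2.** Forcing is not needed for the blow-up. For $n\ge2$, minimize $\frac12\int_0^T(y+\dot y)^2dt$ subject to $y^{(n)}=u$, with the initial data of $y=e^{-t}$. Here $r=n-1$ and $G=0$, and the unique optimal control is $(-1)^ne^{-t}$. With $\bar U=0$, parts (a) and (b) show that the smallest dual fields of accuracy $\varepsilon$ have norm $\asymp\varepsilon^{5-4n}$.

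## 6 A duality gap for the Quadratic-Quadratic Regulator (QQR)

Call $F$ *nondegenerate* if $F(\cdot,\lambda)=0$ implies $\lambda=0$. The Lorenz nonlinearity $\frac12F(x,x)=(0,-x_1x_3,x_1x_2)$ is an example.

Call $\mathcal H$ *regular* if $\mathcal H$ and $\partial_u\mathcal H$ are continuous on $[0,T]\times\mathbb R^{n+m+n}$ and $\mathcal H$ is strictly convex in $u$. No growth condition is imposed. This class includes $Q$ with any continuous base state and any continuous, positive definite weight matrix.

**Proposition 6.1.** *Let $F$ be nondegenerate, $\mathcal H$ regular and $\lambda^0\in\mathbb R^n$. Let $U=(x,u,p)$ be an extremal with $u\in L^\infty$. Suppose that one of the following holds:*

*(i) $\operatorname{gap}(U)=0$;*

*(ii) there are $D_i\in\mathcal A$ with $\sup_i\tilde S_{\mathcal H}[D_i]<\infty$ that have DtP images $U_i$ converging to $U$ in measure.*

*Then $u$ is continuous on $[0,T]$, and*
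$$v\cdot\partial_u\mathcal H(T,U(T))=0\qquad\text{for all }v\in\ker C\cap\ker GN.\tag{11}$$

*Proof.* In both cases there is a sequence $D_i\in\mathcal A$ whose excesses $\mathcal E_i$ are bounded in $L^1$. In case (i) we choose it so that $\mathcal E_i\to0$ in $L^1$.

*Step 1: pointwise bounds.* Define the bounded matrix function $B_p$ by $\xi\cdot B_p\lambda=\xi\cdot B\lambda-p\cdot F(\xi,\lambda)$. For $D\in\mathcal A$ put
$$\mathcal X'=\dot\gamma+M_x^T\gamma+B_p\lambda,\qquad\mathcal P'=\dot\lambda-M_x\lambda-N\mu.$$
Evaluating $\mathcal L$ at $U+(\xi,v,\pi)$ gives, for a.e. $t$ and all $(\xi,v,\pi)$,
$$\begin{aligned}
\mathcal E\ge{}&-\xi\cdot\mathcal X'-v\cdot\mathcal U-\pi\cdot\mathcal P'-\tfrac12\gamma\cdot F(\xi,\xi)+\pi\cdot F(\xi,\lambda)\\
&-\mathcal H(t,U+(\xi,v,\pi))+\mathcal H(t,U).
\end{aligned}\tag{12}$$
The second line is bounded when $(\xi,v,\pi)$ is bounded. By nondegeneracy,
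$$|\lambda|\le c\max_{|\xi|=|\pi|=1}\pi\cdot F(\xi,\lambda).$$

Let $\rho>0$. We use (12) three times: first with $\xi=0$ and $|v|=|\pi|=1$; next with $|\xi|=\rho$, $v=0$ and $\pi=0$; and finally averaged over $\pm(\xi,0,\pi)$ with $|\xi|=1$ and $|\pi|=\rho$. The results are
$$\begin{aligned}
|\mathcal U|+|\mathcal P'|&\le\mathcal E+c,\\
|\mathcal X'|&\le\rho^{-1}\mathcal E+c\rho|\gamma|+c_\rho,\\
|\lambda|&\le c\rho^{-1}(\mathcal E+|\gamma|)+c_\rho,
\end{aligned}\tag{13}$$
where only $c_\rho$ depends on $\rho$.

*Step 2: the $\gamma_i$ are uniformly bounded.* Suppose that $\Gamma_i=\|\gamma_i\|_\infty\to\infty$ along a subsequence. Use the second line of (13) with $\rho$ small and the third with $\rho$ large. It follows that $\mathcal U_i$, $\mathcal P_i'$, $\mathcal X_i'$ and $\lambda_i$ are all $o(\Gamma_i)$ in $L^1$.

Pass to a subsequence along which $\gamma_i(T)/\Gamma_i$ converges. By Gronwall's inequality, $\gamma_i/\Gamma_i$ converges uniformly to a function $\hat\gamma$ with
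$$\dot{\hat\gamma}=-M_x^T\hat\gamma,\qquad\|\hat\gamma\|_\infty=1,\qquad\hat\gamma(T)=Gz$$
for some $z\in\mathbb R^n$. Also $C\mu_i/\Gamma_i\to-N^T\hat\gamma$ in $L^1$, so $N^T\hat\gamma=Cw$ for some continuous $w$.

Integrating $\frac d{dt}(\hat\gamma\cdot\lambda_i)=\hat\gamma\cdot(N\mu_i+\mathcal P_i')$ gives
$$z\cdot\gamma_i(T)-\hat\gamma(0)\cdot\lambda^0=\int_0^T(w\cdot C\mu_i+\hat\gamma\cdot\mathcal P_i')\,dt.$$
Divide by $\Gamma_i$ and pass to the limit. We get $z\cdot Gz=-\int_0^Tw\cdot Cw\,dt\le0$. Hence $\hat\gamma(T)=0$ and $\hat\gamma=0$, a contradiction.

*Step 3: passage to the limit.* Now (13) gives $|\dot\gamma_i|\le c\rho^{-1}\mathcal E_i+c_\rho$. Therefore
$$|\gamma_i(t)-\gamma_i(t')|\le c\rho^{-1}+c_\rho|t-t'|\qquad\text{for every }\rho>0.$$
By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a continuous $\gamma$ with $\gamma(T)\in\operatorname{im}G$. We claim that, for a.e. $t$,
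$$v\cdot\big(\partial_u\mathcal H(t,U)+N^T\gamma\big)=0\qquad\text{for all }v\in\ker C.\tag{14}$$
Note that $v\cdot\mathcal U_i=v\cdot N^T\gamma_i$ for these $v$.

In case (i), take a subsequence with $\mathcal E_i\to0$ a.e. Then (12) shows that $v=0$ minimizes $\mathcal H(t,U+(0,v,0))+v\cdot N^T\gamma$ over $\ker C$, which gives (14). In case (ii), $\mathcal U_i+\partial_u\mathcal H(t,U_i)=0$ a.e. Passing to a subsequence with $U_i\to U$ a.e. again gives (14).

*Step 4: continuity of $u$.* Restrict $t$ to a set of full measure on which $u$ is bounded, $Cu=N^Tp$, and (14) holds. Let $u'$ and $u''$ be limits of $u$ along two sequences in this set that tend to the same $t_0\in[0,T]$. Then $u'-u''\in\ker C$, and (14) yields
$$(u'-u'')\cdot\big(\partial_u\mathcal H(t_0,x(t_0),u',p(t_0))-\partial_u\mathcal H(t_0,x(t_0),u'',p(t_0))\big)=0.$$
Strict convexity forces $u'=u''$. So $u$ extends continuously to $[0,T]$. Evaluating (14) at $T$ gives (11). ∎

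**Remark 6.1.** Let $B$ be positive definite and $F$ nondegenerate, and suppose that $Cv=0$ and $Nv\ne0$ for some $v$. For $x^0=0$ and $A=-\mathbf 1_{(T/2,T)}Nv$, the optimal cost is zero. Every optimal control then satisfies $Nu=-A$ and is discontinuous. So no regular potential recovers a bounded optimal control in the sense of (i) or (ii). For these systems, recovery can thus fail as soon as the condition $\ker C\subset\ker N$ of [1] does.

**Remark 6.2.** Smooth extremals are affected too. If $G=0$ and $\bar U$ is continuous, (11) for $Q$ requires $\bar u(T)-u(T)\perp\ker C$. For singular $C$, there are therefore base states arbitrarily close to $U$, uniformly in time, with a positive gap.

Some hypothesis on each of $F$ and $\mathcal H$ is needed. For $F=0$, the gap at $U_*$ vanishes by Proposition 4.1. If discontinuous base states are allowed, one can take $\bar U=U$, $\lambda^0=0$ and $D=0$, as observed in [1, 2]. We make no claim about nonzero degenerate $F$.

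### 6.1 An example with constant data and a unique extremal

Let $T=2$ and $\sigma>0$. Minimize
$$\tfrac12\int_0^2x_3^2\,dt+\tfrac12\big(x_2(2)-x_1(2)\big)^2$$
subject to
$$\dot x_1=\sigma,\qquad\dot x_2=u+x_3^2,\qquad\dot x_3=x_2(x_2-x_1),\qquad x(0)=(-\sigma,0,0).$$
Here $|x^0|+\|A\|_{L^1}=3\sigma$ is as small as we please.

**Proposition 6.2.** *This problem has exactly one extremal $U$, and it is optimal. For every regular $\mathcal H$ and every $\lambda^0$, we have $\operatorname{gap}(U)>0$, and no minimizing sequence of $\tilde S_{\mathcal H}$ has DtP images converging in measure to a solution of (1).*

*Proof.* The map
$$F(\xi,\lambda)=(0,\ 2\xi_3\lambda_3,\ 2\xi_2\lambda_2-\xi_1\lambda_2-\xi_2\lambda_1)$$
is nondegenerate. The condition $N^Tp=0$ reads $p_2=0$. The co-state equations then become
$$\dot p_1=p_3x_2,\qquad p_3(2x_2-x_1)=0,\qquad\dot p_3=x_3,$$
and the terminal conditions give $x_2(2)=x_1(2)=\sigma$ and $p(2)=0$.

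At both endpoints $2x_2-x_1=\sigma$, so $p_3$ vanishes near both. The function $p_3$ is $C^2$. Where $p_3\neq0$ we have $x_2=x_1/2$, and hence $\ddot p_3=-x_1^2/4\le0$. On the set $\{p_3=0\}$ we have $\ddot p_3=0$ a.e. Thus $p_3$ is concave, and so it vanishes identically.

It follows that $p=0$, $x_3=0$ and $x_2(x_2-x_1)=0$. Since $x_1=\sigma(t-1)$, continuity and the endpoint values of $x_2$ give
$$x_2=\sigma(t-1)_+,\qquad u=\sigma\mathbf 1_{(1,2)}.$$
These functions solve (1) and have zero cost. The control is bounded and discontinuous, so Proposition 6.1 applies. ∎

## 7 The size of the gap for small data

Let $F$ be nondegenerate and $r\ge1$. Assume that $\Lambda$ is injective, that is, the LQR obtained by dropping $F$ has at most one optimal control. By (6), this is automatic for $m=1$.

Fix $\theta\in BV(0,T)$ such that $\theta e$ has a singular jump. If $G=0$, one may take $\theta=1$. Consider the data
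$$x^0=\lambda^0=0,\qquad\bar U=0,\qquad A=-\sigma\theta Ne.$$
The extremal $U_\sigma=(0,\sigma\theta e,0)$ cancels the disturbance at zero cost, so it is optimal. For the potential $Q$, the control generated by $D$ is $u^Q[D]=-\mathcal U/a_u$, whatever $F$ is.

**Proposition 7.1.** *Under these assumptions, $u^Q$ converges in $L^2$ along every minimizing sequence of $\tilde S_Q$, to a limit $\hat u_\sigma$ that does not depend on the sequence. As $\sigma\downarrow0$,*
$$\|\hat u_\sigma-\sigma\theta e\|\asymp\sigma^{1+\frac1{4r-2}},\qquad\operatorname{gap}(U_\sigma)\asymp\sigma^{2+\frac1{2r-1}}.$$

*Proof.* Let $\mathcal J=(\mathcal X,\mathcal P)$. As in [1], let $\mathbb K$ be the symmetric matrix given, for $z=(\xi,\pi)$, by
$$z\cdot\mathbb Kz=a_x|\xi|^2+a_p|\pi|^2+\gamma\cdot F(\xi,\xi)-2\pi\cdot F(\xi,\lambda).$$
The excess at $U_\sigma$ is
$$\mathcal E=\mathcal E_0+\tfrac{a_u}2|u^Q-\sigma\theta e|^2,\qquad\mathcal E_0=\sup_z\big(-z\cdot\mathcal J-\tfrac12z\cdot\mathbb Kz\big)\ge0.\tag{15}$$
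Since $\mathcal E_0$ is convex in $D$, comparison with the midpoint of $D$ and $D'$ gives
$$\tfrac{a_u}8\|u^Q[D]-u^Q[D']\|^2\le\tfrac12\big(\tilde S_Q[D]+\tilde S_Q[D']\big)-\inf_{\mathcal A}\tilde S_Q.$$
This proves the convergence. By (15),
$$\tfrac{a_u}2\|\hat u_\sigma-\sigma\theta e\|^2\le\operatorname{gap}(U_\sigma).$$
It remains to bound the gap from above and the error from below.

*Upper bound.* Apply Proposition 5.2(a) to the LQR with forcing $-\theta Ne$. Its only extremal is $(0,\theta e,0)$. Multiplying the resulting field by $\sigma$ gives $D\in\mathcal A$ with
$$\mathcal J=0,\qquad\|u^Q[D]-\sigma\theta e\|\le c\sigma\varepsilon,\qquad\|(\gamma,\lambda)\|_\infty\le c\sigma\varepsilon^{2-4r}.$$
Take $\varepsilon=\beta\sigma^{1/(4r-2)}$, with $\beta$ fixed and so large that the last bound ensures $\mathbb K\ge0$. For small $\sigma$ we have $\varepsilon\le1$. Then $\mathcal E_0=0$, and
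$$\operatorname{gap}(U_\sigma)\le c\sigma^2\varepsilon^2\le c\sigma^{2+\frac1{2r-1}}.$$

*Lower bound.* For small $\sigma$, all late terms $D$ of a minimizing sequence satisfy $\int_0^T\mathcal E\,dt\le\sigma^2\le1$. For such $D$ we have $\mathbb K\ge0$ a.e., and hence everywhere by continuity. Taking $\pi=F(\xi,\lambda)/a_p$ and using nondegeneracy, we obtain
$$|\lambda|^2\le c(1+|\gamma|)\quad\text{on }[0,T].$$
Together with $\gamma(T)=G\lambda(T)$, this gives $|\gamma(T)|\le c$. It also gives
$$|\mathcal J|^2\le2|\mathbb K|\,\mathcal E_0\le c(1+|\gamma|)\,\mathcal E_0,$$
and therefore $|\dot\gamma|\le c(1+|\gamma|)(1+\mathcal E_0)$. Gronwall's inequality and (15) now yield
$$\|(\gamma,\lambda)\|_\infty\le c,\qquad\|LD\|\le c\sigma.$$

Apply Proposition 5.1 to $D/\sigma$ with $w=-a_u\theta e$. If $a_u\|u^Q[D]-\sigma\theta e\|\le\sigma\varepsilon$ with $\varepsilon\le\varepsilon_0$, then $c_0\varepsilon^{2-4r}\le c/\sigma$. The latter inequality is false for $\varepsilon=\beta'\sigma^{1/(4r-2)}$ with $\beta'$ small and fixed. Hence
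$$a_u\|u^Q[D]-\sigma\theta e\|\ge\beta'\sigma^{1+\frac1{4r-2}},$$
and we pass to the limit along the sequence. ∎

### 7.1 An example of maximal order

Minimize $\frac12\int_0^Tx_1^2\,dt$ subject to $x(0)=0$ and
$$\dot x_j=x_{j+1}\quad(j<n),\qquad\dot x_n=u-\sigma+\tfrac12|x|^2.$$
The nonlinearity is nondegenerate, and the order takes its largest possible value, $r=n$.

In (1), $p_n=0$. The co-state equations reduce to $\dot p_1=x_1$ and $\dot p_j=-p_{j-1}$ for $j\ge2$. Hence $p=0$, $x=0$ and $u=\sigma$ is the only extremal.

Take $\mathcal H=Q$, $\bar U=0$ and $\lambda^0=0$. If the term $\frac12|x|^2$ is omitted, the dual scheme converges to this control. By Proposition 5.2, accuracy $\varepsilon$ then requires dual fields of norm $\asymp\varepsilon^{1-4n}$. If the term is kept and $\sigma$ is small, Proposition 7.1 shows that the scheme converges to a control that belongs to no extremal, with relative error $\asymp\sigma^{1/(4n-2)}$. For three states, the relative error is already of order $\sigma^{1/10}$.
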